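# Exact affine FR: doubly exponential worst-case fill for binary programs of bounded treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract**

Affine facial reduction (affine FR) shrinks a semidefinite relaxation of a binary program by a substitution $Y=VRV^T$, where $V$ describes the affine hull of the linear programming relaxation. Its best possible improvement uses the affine hull of the binary feasible set instead. We determine what this improvement costs in sparsity, for feasible pure binary programs whose constraint graph has treewidth at most $w$. In the worst case, the best choice of $V$ has $2^{2^{\Theta(w)}}$ nonzeros in its densest row. In particular, this number is bounded independently of the number of variables. When the two affine hulls coincide, the worst case lies between $2^{\Omega(w)}$ and $2^{O(w^4)}$.

**Key Words:** facial reduction, facial range vector, semidefinite programming, affine hull, sparsity, treewidth

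## 1 Introduction

We prove a lower bound on the sparsity that is lost when affine FR is improved as far as it can be, and an upper bound of the same type.

Let $F$ be the set of binary points in a polyhedron $P$. Semidefinite programming (SDP) relaxations of $F$ often violate Slater's condition, which facial reduction [3] repairs. The affine FR method of Hu and Yang [10] computes $\operatorname{aff}P$ and substitutes $Y=VRV^T$, where $R$ has order $\dim P+1$. Using $\operatorname{aff}F$ instead gives the least order that keeps all feasible points. By Tunçel [17], it also restores Slater's condition for every relaxation. We call this *exact affine FR*. Finding $\operatorname{aff}F$ is NP-hard, but Hu and Xu [9] compute it for many benchmark instances by integer programming.

A smaller order need not give a smaller problem, since each data matrix $Q$ becomes $V^TQV$. If the densest row of $V$ has $\rho$ nonzeros, then $\rho^2$ is exactly the worst factor by which the number of nonzeros grows. We are free to choose $V$ among all bases of its range, and we ask how small $\rho$ can be made. Assume that $F\neq\emptyset$ and that the constraint graph has treewidth at most $w$. The objective is unrestricted, so this class contains max-cut. Our results are the following.

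- **Lower bound:** For every $w\ge 11$, there is an instance on which exact affine FR has $\rho\ge 2^{2^{w-8}}$ for every choice of $V$.
- **Upper bound:** On every instance, exact affine FR can be carried out with $\rho\le 2^{2^{4w+11}}$, whatever the number of variables.
- **Coinciding hulls:** If $\operatorname{aff}P=\operatorname{aff}F$, the case in which [10] guarantees Slater's condition, then the worst case lies between $2^{w-4}/w$ and $2^{5(w+2)^4}$ for $w\geq 2$.

Sieve-SDP [20] and the diagonal and diagonally dominant variants of partial FR [14] preserve sparsity, but they find only special faces. Facial reduction is applied after chordal decomposition in [12, 16]. Finding a sparsest null space basis is NP-hard [5], and nested dissection is a standard way to construct sparse ones [15]. With auxiliary variables, $\operatorname{conv}F$ has a linear description of size $2^{O(w)}n$ [19], and exponential dependence on $w$ is necessary even for semidefinite descriptions [6]. Our lower bound shows that a basis of the affine hull can cost one exponential more.

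The closest work to our upper bound is by Geniet and Giocanti [8]. They prove that the cycle space of a graph of bounded treewidth has a basis that uses each edge a bounded number of times. Together with [13], their bound is polynomial in the treewidth. Knauer [11] gives a logarithmic bound for all regular matroids. These results concern special subspaces over $\mathbb F_2$. Here we deal with real subspaces spanned by arbitrary binary vectors, for which no polynomial bound holds. We know of no published counterpart of either of our bounds for $\operatorname{aff}F$.

## 2 Preliminaries

### 2.1 SDP relaxations and facial reduction

Let
$$P=\{x\in[0,1]^n\mid Ax\le b\},\qquad F=P\cap\{0,1\}^n .$$

**Assumption 2.1.** *$F\neq\emptyset$.*

Write $\hat x=(1,x)\in\mathbb R^{n+1}$, with coordinates $0,\dots,n$. An *SDP relaxation* is a set $L\cap\mathbb S^{n+1}_+$, where $L$ is a polyhedron containing $F_1:=\{\hat x\hat x^T\mid x\in F\}$. Shor's relaxation and its strengthenings include the *arrow constraints* $Y_{00}=1$ and $Y_{ii}=Y_{0i}$.

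Let $H\supseteq F$ be an affine set. A *facial range vector* for $H$ is a matrix $V$ whose columns form a basis of $\operatorname{span}\{\hat x\mid x\in H\}$. The reduced relaxation is $\{R\succeq0\mid VRV^T\in L\}$. If $H=\operatorname{aff}F$, the average of $F_1$ gives a positive definite feasible $R$ [17]. For any larger $H$, the choice $L=\operatorname{conv}F_1$ admits none. Thus $\operatorname{aff}F$ is the only choice that restores Slater's condition for all relaxations.

Let $\operatorname{nnz}$ count nonzero entries. Let $\rho(V)$ be the largest number of nonzeros in a row of $V$, and put
$$\rho(H):=\min\{\rho(V)\mid V\text{ is a facial range vector for }H\}.$$
The *pattern* of an SDP is the graph that joins $j\ne l$ when some data matrix has a nonzero $(j,l)$ entry. Its treewidth governs the block sizes in chordal decomposition [18].

**Lemma 2.1.** *Let $V$ be a facial range vector.*

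1. *The maximum of $\operatorname{nnz}(V^TQV)/\operatorname{nnz}(Q)$ over nonzero $Q\in\mathbb S^{n+1}$ is $\rho(V)^2$.*
2. *If the relaxation includes the arrow constraints, then the reduced pattern has a clique of size at least $\rho(V)/2$.*

*Proof.* Let $i$ be a densest row and let $J$ be its support. Each entry of $Q$ contributes to at most $\rho(V)^2$ entries of $V^TQV$, with equality for $Q=e_ie_i^T$.

The columns $j\in J$ with $V_{0j}\ne0$ form a clique because of $Y_{00}=1$. For two other columns $j,l\in J$, the reduced matrix of $Y_{ii}=Y_{0i}$ has the entry $V_{ij}V_{il}\neq0$. So $J$ is a union of two cliques. □

### 2.2 Tree decompositions and linear algebra

A *tree decomposition* of a finite set $I$ is a tree with a *bag* $B_t\subseteq I$ at each node $t$, such that the nodes containing any given index form a nonempty subtree. It is a tree decomposition of a graph on $I$ if every edge lies in a bag. In that case every clique lies in a bag. The graph has *treewidth* at most $w$ if this is possible with bags of size at most $w+1$. The *constraint graph* of $Ax\le b$ joins two variables when they occur in a common inequality.

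Fix a tree decomposition of $I$ and a subspace $C\subseteq\mathbb R^I$. As in the theory of codes on graphs [7], we call the restrictions $c|_{B_t}$, $c\in C$, the *states* at $t$. States at adjacent nodes are *compatible* if they agree on their common indices. We call $C$ *local* if it is the solution set of linear equations, each supported in a bag.

**Lemma 2.2.** *If $C$ is local, then compatible states on the nodes of a subtree are the restrictions of a single vector in $C$.*

*Proof.* A state $c|_{B_t}$ is compatible with the state $c|_{B_{t'}}$ at any neighbor $t'$. Hence we can enlarge the subtree, one node at a time, to the whole tree. The resulting states define a vector, because each index occupies a subtree. This vector satisfies all the defining equations. □

## 3 Sparse facial range vectors

Both upper bounds come from the following result.

**Theorem 3.1.** *Let $C\subseteq\mathbb R^I$ be local for a tree decomposition with bags of size at most $q$, where $q\ge2$. If $C$ is spanned by binary vectors, then it has a basis such that*

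1. *at most $2^{5q^4}$ basis vectors are nonzero on any bag;*
2. *the nodes at which a given basis vector is nonzero form a subtree.*

We build the basis from the root downwards. The values that make a vector vanish in one branch need not do so in another. We show that a bounded number of rules for choosing values covers all branches, and we distribute these rules among the vectors.

### 3.1 Plans

Attach a new root with an empty bag, and write $t^-$ for the parent of $t$. Subdivide each edge $t^-t$ by bags that add the indices of $B_t\setminus B_{t^-}$ to $B_t\cap B_{t^-}$ one at a time. The hypotheses persist, and the conclusions for the new tree imply those for the old one. So we assume $|B_t\setminus B_{t^-}|\le1$.

An *extension* of a state at $t^-$ is a compatible state at $t$. Call $t$ *free* if it has a new index and the corresponding unit vector $\varepsilon_t\in\mathbb R^{B_t}$ is a state. At a free node, the extensions of a state form a line with direction $\varepsilon_t$. At any other node the extension is unique. Hence a vector of $C$ is determined by its values on the new indices of the free nodes. The *default extension* is the one with new coordinate zero if $t$ is free, and the unique one otherwise.

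Write $s\preceq t$ if $s$ lies on the path from the root to $t$, and in that case define the subspace
$$K(s,t):=\{c|_{B_s}\mid c\in C,\ c|_{B_t}=0\}.$$
By Lemma 2.2, it consists of the states at $s$ from which some sequence of extensions reaches zero at $t$. In particular $K(t,t)=\{0\}$. We say that $s$ is *active at* $t$ if $s\preceq t$, $s$ is free, and $\varepsilon_s\notin K(s,t)$. Every free node is active at itself.

**Lemma 3.1.** *Let $s\preceq t$.*

1. *If $s\preceq s'\preceq t$ and $s$ is active at $t$, then $s$ is active at $s'$.*
2. *If $s$ is not the root, every state in $K(s^-,t)$ has an extension in $K(s,t)$. If moreover $s$ is not active at $t$, then all its extensions lie in $K(s,t)$.*
3. *At most $q$ nodes are active at $t$.*
4. *For fixed $s$, there are at most $\kappa:=2^{4q^2}$ different subspaces $K(s,t)$.*

*Proof.* (1) Zero extends to zero, so $K(s,s')\subseteq K(s,t)$.

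(2) Write the state as $c|_{B_{s^-}}$ with $c|_{B_t}=0$. Then $c|_{B_s}$ is an extension in $K(s,t)$. Other extensions exist only if $s$ is free, and they differ from this one by multiples of $\varepsilon_s$.

(3) For each $s$ active at $t$, Lemma 2.2 gives $c^s\in C$ with state $\varepsilon_s$ at $s$ and state zero at all proper ancestors of $s$. Suppose that a nontrivial combination of these vectors vanishes on $B_t$. Let $s$ be the node nearest the root with a nonzero coefficient. The state of the combination at $s$ is a nonzero multiple of $\varepsilon_s$. Hence $\varepsilon_s\in K(s,t)$, a contradiction. So the vectors $c^s|_{B_t}$ are linearly independent, and there are at most $q$ of them.

(4) Order each bag and pad its states with zeros to length $q$. The subspace
$$\{(c|_{B_s},c|_{B_t})\mid c\in C\}\subseteq\mathbb R^{2q}$$
determines $K(s,t)$. It is spanned by binary vectors, so it is the row space of a binary $2q\times2q$ matrix. There are $\kappa$ such matrices. □

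Part 4 is the only place where the binary spanning set is used.

Color the free nodes from the root downwards with colors $1,\dots,q$. Give $s$ a color $\chi(s)$ different from those of the other nodes active at $s$, which is possible by Lemma 3.1(3). By Lemma 3.1(1), the nodes active at any one node have distinct colors. Reusing colors in this way is in the spirit of the guidance systems of [2].

For each free node $s$, list the subspaces $K(s,t)$ that do not contain $\varepsilon_s$ as $K_s^1,\dots,K_s^\kappa$, with repetitions if necessary. A *plan* is a map $\pi:\{1,\dots,q\}\to\{1,\dots,\kappa\}$. The number of plans is
$$\mu:=\kappa^q=2^{4q^3}.$$
To *follow* $\pi$ at a free node $s$ means to take the extension in $K_s^{\pi(\chi(s))}$ if there is one. It is then unique, since this subspace does not contain $\varepsilon_s$. In all other cases, following $\pi$ means taking the default extension.

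**Lemma 3.2.** *For every node $t$ there is a plan $\pi_t$ with the following property. If we start at any $s\preceq t$ with any state in $K(s,t)$ and follow $\pi_t$ down to $t$, then we reach the zero state.*

*Proof.* For each $s'$ active at $t$, let $\pi_t(\chi(s'))$ be a position of $K(s',t)$ in the list of $s'$. These requirements do not conflict, as the colors are distinct. Choose the other values arbitrarily.

By Lemma 3.1(2), the state at each node $s'$ on the way stays in $K(s',t)$. If $s'$ is active at $t$, the plan selects the extension in this subspace. Otherwise every extension lies in it. Finally, $K(t,t)=\{0\}$. □

### 3.2 Computing the basis

One basis vector is *born* at each free node. Each node $t$ receives a list $\mathcal L_t$ of the vectors with nonzero state at $t$, in order of birth. It also receives a collection of disjoint *batches*. A batch consists of $\mu$ consecutive members of the list, with each plan assigned to exactly one member.

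The root has an empty list. Every other node $t$ copies the list and the batches of its parent and performs four steps.

- Step 1: Extend all states to $t$. Members of a batch follow their plans, and the other vectors take the default extension.
- Step 2: Delete the vectors whose state is zero, and dissolve every batch that loses a member.
- Step 3: If $t$ is free, append a new vector with state $\varepsilon_t$.
- Step 4: While there are $\mu$ consecutive members that belong to no batch, make them a batch.

A surviving batch stays consecutive, since vectors are only inserted at the end. Different branches may form different batches.

Give each vector the state zero at all nodes whose list does not contain it. Its states are compatible, so it lies in $C$, and its nonzero states occupy a subtree. The vector born at $s$ equals one on the new index of $s$. It equals zero on the new index of every free node outside the subtree rooted at $s$. Thus the values on these indices form a triangular matrix with unit diagonal, and the vectors are a basis of $C$.

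It remains to bound the lengths of the lists. Fix a path from the root and number its nodes $0,1,2,\dots$. For $a\geq 1$, say that an interval $[a,z]$ of the path has *overlap at most $h$* if, for each $t\in[a,z]$, at most $h$ nodes of $[a,t]$ are active at $t$. Let $p(a,t)$ be the number of members of $\mathcal L_t$ born in $[a,t]$.

**Lemma 3.3.** *If $[a,z]$ has overlap at most $h$, then*
$$p(a,z)\le N_h:=2(2\mu+1)^h-2 .$$

*Proof.* We use induction on $h$. If $h=0$ or the interval is empty, then it contains no free node and $p(a,z)=0$.

Otherwise put $t_0=a$. Given $t_i\le z$, let $t_{i+1}$ be the first node in $(t_i,z]$ at which no node of $[a,t_i]$ is active. If there is none, put $t_{i+1}=z+1$ and stop. Write $p_i=p(a,t_i)$ for $t_i\le z$.

*Few new vectors remain.* At each node strictly between $t_i$ and $t_{i+1}$, some node of $[a,t_i]$ is active. So $[t_i+1,t_{i+1}-1]$ has overlap at most $h-1$, and
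$$p(t_i+1,t_{i+1}-1)\le N_{h-1}. \tag{1}$$

*Many old vectors are in batches.* The $p_i$ vectors born in $[a,t_i]$ form a final segment of $\mathcal L_{t_i}$. Let $\beta$ be the number of batches contained in this segment. At most one further batch meets the segment, at its beginning. The other members of the segment form at most $\beta+1$ runs, each shorter than $\mu$ by Step 4. Hence
$$p_i\le 2\mu(\beta+1). \tag{2}$$

*Each of these $\beta$ batches loses a member.* Suppose that $t':=t_{i+1}\le z$, and consider a member born at $s\in[a,t_i]$. None of $s,\dots,t_i$ is active at $t'$. Thus $\varepsilon_s\in K(s,t')$, and by Lemma 3.1(2) the state of this member at $t_i$ lies in $K(t_i,t')$. If the batch lost no member in $(t_i,t']$, then one member would follow $\pi_{t'}$ all the way. By Lemma 3.2 it would be zero at $t'$, a contradiction.

The batches are disjoint, and at most one vector is born at $t'$. So (1) and (2) give
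$$p_{i+1}\le p_i-\beta+N_{h-1}+1\le\Big(1-\frac1{2\mu}\Big)p_i+N_{h-1}+2 .$$
Since $p_0\le1$, it follows that $p_i\le2\mu(N_{h-1}+2)$ whenever $t_i\le z$. Applying (1) to the last such $i$ yields
$$p(a,z)\le 2\mu(N_{h-1}+2)+N_{h-1}=N_h. \qquad\square$$

*Proof of Theorem 3.1.* By Lemma 3.1(3), every interval $[1,t]$ has overlap at most $q$. Therefore
$$|\mathcal L_t|\le 2(3\mu)^q=2\cdot3^q\cdot2^{4q^4}\le2^{5q^4}.$$
The subtree property was noted above. □

## 4 Theoretical comparisons

We now compare exact affine FR with affine FR. Table 1 gives the worst-case value of $\rho(H)$ at treewidth $w$. Its last row, proved in Example 5.2, shows why an assumption is needed in the second row.

| Affine set $H$ | Further assumption | Lower bound | Upper bound |
|---|---|---|---|
| $\operatorname{aff}F$ | none | $2^{2^{w-8}}$ | $2^{2^{4w+11}}$ |
| $\operatorname{aff}P$ | $\operatorname{aff}P=\operatorname{aff}F$ | $2^{w-4}/w$ | $2^{5(w+2)^4}$ |
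| $\operatorname{aff}P$ | none | unbounded | none |

Table 1: Worst-case row sparsity of the best facial range vector, for $w\ge11$.

Our main theorem covers the first two rows.

**Theorem 4.1.** *Let $w\ge2$. Consider systems $Ax\le b$ with $F\ne\emptyset$ whose constraint graph has treewidth at most $w$.*

1. *Every such system has $\rho(\operatorname{aff}F)\le2^{2^{4w+11}}$. If $w\ge11$, then some such system has $\rho(\operatorname{aff}F)\ge2^{2^{w-8}}$.*
2. *Every such system with $\operatorname{aff}P=\operatorname{aff}F$ has $\rho(\operatorname{aff}P)\le2^{5(w+2)^4}$, and one of them has $\rho(\operatorname{aff}P)\ge2^{w-4}/w$.*

*In both lower bounds, $A$ has entries $0,\pm1$, and the bound holds for the average number of nonzeros in rows $1,\dots,n$ of every facial range vector.*

*Proof.* The upper bounds are Corollaries 4.1 and 4.2. The lower bounds are Lemmas 4.3 and 4.4. □

### 4.1 Upper bounds

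Fix a rooted tree decomposition of the constraint graph with bags $B_t$ of size at most $w+1$. Every inequality is supported in a bag.

**Corollary 4.1.** *If $\operatorname{aff}P=\operatorname{aff}F$, then $\rho(\operatorname{aff}P)\le2^{5(w+2)^4}$.*

*Proof.* Let $A^=x=b^=$ be the implicit equalities of $P$, including those among the bounds $0\le x\le1$. They define $\operatorname{aff}P$, so
$$\operatorname{span}\{\hat x\mid x\in F\}=\{(x_0,x)\mid A^=x=x_0b^=\}.$$
The left side is spanned by binary vectors, and the right side is local for the bags $\{0\}\cup B_t$. Apply Theorem 3.1 with $q=w+2$. □

In general, $\operatorname{aff}F$ need not be defined by equations on the bags. We restore locality by the standard junction tree lift [19]. Let $\Omega_t=\{x|_{B_t}\mid x\in F\}$. For $x\in F$, define a binary vector $y(x)$ with coordinates $(t,\alpha)$, $\alpha\in\Omega_t$, by setting $y(x)_{t,\alpha}=1$ exactly when $x|_{B_t}=\alpha$.

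**Lemma 4.1.** *The space $C:=\operatorname{span}\{y(x)\mid x\in F\}$ is the solution set of the equations*
$$\sum_{\alpha\in\Omega_t:\ \alpha\text{ extends }\gamma}y_{t,\alpha}=\sum_{\alpha\in\Omega_{t^-}:\ \alpha\text{ extends }\gamma}y_{t^-,\alpha} \tag{3}$$
*for all non-root nodes $t$ and all $\gamma\in\{0,1\}^{B_t\cap B_{t^-}}$.*

*Proof.* Every $y(x)$ satisfies (3). Conversely, let $y$ satisfy (3). Adding a large multiple of the positive vector $\sum_{x\in F}y(x)$ and scaling, we may assume that each $y_t$ is a positive probability distribution on $\Omega_t$.

Draw an assignment for the root bag from its distribution. Draw an assignment for every other bag from $y_t$, conditioned on agreeing with the parent. By (3) and induction, the assignment of $B_t$ has distribution $y_t$. The resulting binary vector $x$ satisfies every inequality, so $x\in F$. Hence $y=\mathbb E\,y(x)\in C$. □

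**Corollary 4.2.** $\rho(\operatorname{aff}F)\le2^{2^{4w+11}}$.

*Proof.* Let the new bag at $t$ consist of the coordinates of $y_t$ and, unless $t$ is the root, those of $y_{t^-}$. This is a tree decomposition with bags of size at most $q=2^{w+2}$, and $C$ is local by Lemma 4.1. Take the basis from Theorem 3.1, and note that $5q^4\le2^{4w+11}$.

Define a linear map $\Phi$ on $C$ by
$$\Phi(y)_0=\sum_\alpha y_{t,\alpha},\qquad \Phi(y)_i=\sum_\alpha\alpha_i\,y_{t,\alpha}\quad(i\in B_t).$$
These values do not depend on the choice of $t$, since every choice gives $\Phi(y(x))=\hat x$. Thus $\Phi$ maps $C$ onto $\operatorname{span}\{\hat x\mid x\in F\}$. If $y_t=0$, then $\Phi(y)$ vanishes on $\{0\}\cup B_t$. So a maximal linearly independent set of images of the basis vectors is a facial range vector with the stated bound. □

**Remark 4.1.** *For fixed $w$ and rational data, both constructions take polynomial time. The decomposition is found by [1], the sets $\Omega_t$ by dynamic programming, and the spaces $K(s,t)$ by Gaussian elimination. Each extension applies a rational linear map from a finite set depending only on $q$, so the entries of $V$ have $O(n)$ bits. We make no claim about the condition number of $V$.*

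### 4.2 Lower bounds

#### 4.2.1 A family of subspaces

We construct subspaces in which a vector, once nonzero, is likely to stay nonzero along a random branch. Fix integers $k,m,d_0,d\ge1$, with $d_0=d$ if $k\ge2$. Fix also $\delta<1$ and a finite set $\mathcal M$ of at least two $d\times d_0$ matrices such that
$$|\{M\in\mathcal M\mid y+My'=0\}|\le\delta|\mathcal M|\quad\text{for all }(y,y')\ne(0,0). \tag{4}$$
This is a real analogue of universal hashing [4].

Let $W_0$ be the empty word, and let $W_i$ consist of $m$ repetitions of "$W_{i-1}$ followed by the letter $i$". For example, $m=2$ gives $W_2=112112$. The letter $1$ occurs $m^k$ times in $W_k$.

Take a rooted tree with all leaves at depth $|W_k|$, in which every other node has one outgoing edge for each $M\in\mathcal M$. The *type* of an edge entering depth $\ell$ is the $\ell$-th letter of $W_k$. Each node $v$ carries a vector
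$$u_v=(u_v^0,u_v^1,\dots,u_v^k)\in\mathbb R^{d_0}\times(\mathbb R^d)^k,$$
whose parts we call *registers*. At the root, registers $1,\dots,k$ are zero. On an edge from $v$ to $v'$ with type $i$ and matrix $M$, we require for $j=1,\dots,k$ that
$$u_{v'}^j=\begin{cases}u_v^i+Mu_v^{i-1}&\text{if }j=i,\\ 0&\text{if }j=i-1,\\ u_v^j&\text{otherwise.}\end{cases} \tag{5}$$
Let $C$ be the solution space. We call the entries of the registers $u_v^0$ the *inputs*. They can be chosen freely, and they determine the solution.

**Lemma 4.2.** *Let the tree have $\nu$ nodes. If the columns of $U$ span $C$, then*
$$\operatorname{nnz}(U)\ge\frac\nu2\,d_0\,m^k(1-\delta)^{mk}.$$

*Proof.* We may assume that the columns form a basis. The rows indexed by the inputs then form a nonsingular matrix. A nonzero term of its determinant assigns to each input a different column that is nonzero there.

Let the edges leaving $v$ have type $1$, and let $c$ be a column assigned to an input at $v$. Walk from $v$ to a leaf, choosing each edge uniformly at random. We claim that $c$ is nonzero at that leaf with probability at least $(1-\delta)^{mk}$.

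The letter $1$ at which the walk begins lies in nested copies of $W_1,\dots,W_k$. Call a step of the walk *critical* if, for some $i$, it has type $i$ and lies in this copy of $W_i$. There are at most $mk$ critical steps, and their types are nondecreasing. A critical step of type $i$ *succeeds* if register $i$ of $c$ is nonzero after it.

Consider a critical step of type $i$, and suppose that all earlier ones succeeded.

- If it is the first of its type, then register $i-1$ is nonzero before it. For $i=1$ this holds by the choice of $c$. For $i>1$, the step directly follows the last critical step of type $i-1$.
- Otherwise, register $i$ is nonzero before it. Indeed, the steps since the previous critical step have smaller types and leave that register unchanged.

In both cases, (4) shows that the step succeeds with conditional probability at least $1-\delta$. The last step of the walk is critical, and the claim follows.

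Every leaf has $m^k$ ancestors whose outgoing edges have type $1$, each with $d_0$ assigned columns. Summing over these columns, we find that the average number of columns that are nonzero at a leaf is at least $d_0m^k(1-\delta)^{mk}$. At least half of the nodes are leaves. □

#### 4.2.2 The exact affine hull

The bound in Lemma 4.2 can grow exponentially in the number of registers. We now realize exponentially many registers at treewidth $w$. A feasible binary point will occupy at most one position at each node, so a short code describes its state. Linear combinations of feasible points can still occupy all positions.

**Lemma 4.3.** *For $w\ge11$ there is a system of treewidth at most $w$, with coefficients $0,\pm1$ and $0\in F$, such that every facial range vector for $\operatorname{aff}F$ has at least $2^{2^{w-8}}n$ nonzeros in rows $1,\dots,n$.*

*Proof.* Put $g=w-7$, $k=2^g-2$ and $d_0=d=m=8$. Let $\mathcal M$ consist of all $8\times8$ matrices whose columns are standard unit vectors. If $y'=0$ and $y\ne 0$, then $y+My'\ne0$. If $y'_j\neq0$ and all columns of $M$ except the $j$-th are fixed, then the eight choices of that column give different values of $y+My'$. So (4) holds with $\delta=1/8$.

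Let $F_0$ be the set of $u\in C$ such that every $u_v$ is zero or a standard unit vector. It contains zero. By (5), it also contains each solution with one input equal to one and all others zero. Hence $F_0$ spans $C$.

*The code.* List $\{0,1\}^g$ as $\Gamma_{-1}=0,\Gamma_0,\dots,\Gamma_k$, so that consecutive words differ in one bit (a Gray code). Encode the zero vector by the zero word of length $g+3$. Encode the unit vector at position $j\in\{0,\dots,7\}$ of register $i$ by $\Gamma_i$ followed by the three bits of $j$.

Let $u\in F_0$, and regard the zero vector as occupying register $-1$. Along an edge of type $i$, the occupied register stays the same, moves from $i-1$ to $i$, or moves between $-1$ and $0$. So the codes at the two ends agree outside a set of at most five bits, and this set depends only on $i$.

*The binary program.* Its variables are the entries of all $u_v$ and a word $z_v\in\{0,1\}^{g+3}$ for each node. A child and its parent use the same variable for every bit outside the set just described. We impose three kinds of constraints.

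- The word at the root encodes a vector whose registers $1,\dots,k$ vanish.
- For each edge $vv'$, the words $z_v,z_{v'}$ encode two vectors satisfying (5). This involves at most $g+8$ variables.
- Each entry of $u_v$ equals one exactly when $z_v$ is the code of the corresponding unit vector. This involves $g+4$ variables per entry.

Each constraint is expressed by excluding its forbidden assignments $\alpha$, through the inequalities
$$\sum_{j:\,\alpha_j=0}x_j+\sum_{j:\,\alpha_j=1}(1-x_j)\ge1. \tag{6}$$
Then $0\in F$, and the projection of $F$ onto the variables $u$ is $F_0$.

At node $v$, take a bag containing $z_v$ and the word of its parent, if any. For each entry of $u_v$, attach a bag containing that entry and $z_v$. This is a tree decomposition of the constraint graph with bags of size at most $g+8=w+1$.

*The count.* We have $n\le(8(k+1)+g+3)\nu\le12(k+1)\nu$. The columns of any facial range vector for $\operatorname{aff}F$, restricted to the variables $u$, span $C$. Since $8(7/8)^8>2.7$, Lemma 4.2 gives at least
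$$4\nu\,(2.7)^k\ge\frac{(2.7)^k}{3(k+1)}\,n$$
nonzeros. As $k\ge14$, we have $(1.35)^k\ge3(k+1)$. The count is therefore at least $2^kn$, and $k\ge2^{w-8}$. □

#### 4.2.3 Coinciding hulls

**Lemma 4.4.** *For $w\ge2$ there is a system of treewidth at most $w$, with coefficients $0,\pm1$, $0\in F$ and $\operatorname{aff}P=\operatorname{aff}F$, such that every facial range vector for this hull has at least $2^{w-4}n/w$ nonzeros in rows $1,\dots,n$.*

*Proof.* Take $k=d_0=1$, $d=w-1$, $m=2^{w-2}$ and $\mathcal M=\{0,1\}^d$. Then (4) holds with $\delta=2^{1-w}$, and $(1-\delta)^m\ge1/2$. Let $P=C\cap[0,1]^n$, where $n=w\nu$. The solutions with one input equal to one and all others zero are binary and span $C$. Since $0\in F$, we get $\operatorname{aff}F=\operatorname{aff}P=C$.

Give node $v$ a bag containing the $w$ entries of $u_v$. Along an edge $vv'$, add one entry of $u_{v'}^1$ and then drop the corresponding entry of $u_v^1$. Repeat this for all entries, and finally replace $u_v^0$ by $u_{v'}^0$. These bags cover all equations and have size at most $w+1$. Lemma 4.2 gives at least $\nu m/4=2^{w-4}n/w$ nonzeros. □

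### 4.3 Chordal sparsity

**Corollary 4.3.** *Suppose that every off-diagonal nonzero of the data matrices, including the objective, lies in row or column $0$ or on an edge of the constraint graph. Then $V$ can be chosen so that the upper bounds in Theorem 4.1 also bound the treewidth of the reduced pattern.*

*Conversely, on the instances of Lemmas 4.3 and 4.4, take any relaxation that includes the arrow constraints. For every facial range vector for $\operatorname{aff}F$, the reduced pattern has a clique of size at least half the corresponding lower bound in Theorem 4.1.*

*Proof.* Take $V$ from Corollary 4.1 or 4.2. Let $J_t$ be the set of columns that come from basis vectors with nonzero state at $t$. By Theorem 3.1, the sets $J_t$ form a tree decomposition of the set of columns, and they obey the size bound. Every column that is nonzero on $\{0\}\cup B_t$ lies in $J_t$.

If $(V^TQV)_{jl}\ne0$ for a data matrix $Q$, then $V_{ij}Q_{ii'}V_{i'l}\ne0$ for some $i,i'$. These indices lie in a common set $\{0\}\cup B_t$, so $j,l\in J_t$. This proves the first statement. The second follows from Lemma 2.1(2). □

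## 5 Further examples

The instances in Lemma 4.3 have triply exponentially many variables in $w$. A single exponential loss already occurs on much smaller instances.

**Example 5.1.** Let $N=8\cdot2^w$, and let $D$ be a uniformly random binary $N\times2^w$ matrix. We use the Gilbert–Varshamov argument. For a nonzero vector $\xi$ over $\mathbb F_2$, Hoeffding's inequality shows that $D\xi \bmod 2$ has fewer than $N/4$ nonzeros with probability at most $e^{-N/8}=e^{-2^w}$. By the union bound, some $D$ keeps full column rank modulo two after any deletion of fewer than $N/4$ rows. The same then holds over $\mathbb R$.

Index the columns of $D$ by $\{0,1\}^w$, and let
$$F=\{(\alpha,De_\alpha)\mid\alpha\in\{0,1\}^w\},\qquad n=w+N.$$
Each of the last $N$ variables is a function of the first $w$. So (6) gives a description of treewidth at most $w\le\log_2n$. Every nonzero vector in $\operatorname{span}\{\hat x\mid x\in F\}$ has at least $N/4$ nonzeros, and $n+1\le9\cdot2^w$. Hence at least $2/9$ of the entries of every facial range vector for $\operatorname{aff}F$ are nonzero.

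The next example shows that Theorem 3.1 needs the binary spanning set.

**Example 5.2.** In Section 4.2.1, take $k=d_0=d=1$, $\mathcal M=\{1,\dots,2m\}$ and $\delta=1/(2m)$. Let $P=C\cap[0,1]^n$, where $n=2\nu$. Then $0\in F$, and the decomposition in Lemma 4.4 shows that the treewidth is at most two. Since $C$ is spanned by nonnegative vectors, $\operatorname{aff}P=C$. Lemma 4.2 gives $\rho(\operatorname{aff}P)\ge m/8$, which is unbounded.

On the same instances, $\rho(\operatorname{aff}F)$ is bounded by Corollary 4.2. If the variables are declared continuous, then the feasible set is $P$ itself. So Corollary 4.2 does not extend to programs with continuous variables.

## 6 Conclusion

Replacing $\operatorname{aff}P$ by $\operatorname{aff}F$ is the furthest that affine FR can be taken. For feasible binary programs of treewidth $w$, this can be done with a fill factor depending only on $w$. In the worst case that factor is doubly exponential, and no choice of facial range vector avoids it.

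The lower bounds concern the substitution $Y=VRV^T$ for the exact hull. They do not cover formulations with auxiliary variables, or affine sets strictly between the two hulls. Two quantitative questions remain open. We have placed $\log_2\log_2$ of the worst-case $\rho(\operatorname{aff}F)$ between $w-8$ and $4w+11$, but have not found its leading constant. When the hulls coincide, the exponent of the worst case lies between $\Omega(w)$ and $O(w^4)$.
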